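# Goal-Oriented Encoding versus Selection-from-Buffer: The Worst-Case Exponent for Linear Remote Forecasting with Two-Way Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver forecasts the current value of a stationary signal from the last packet delivered by a stop-and-wait network with Markovian two-way delay. A packet of fixed length $l$ holds either $l$ raw buffer entries, not necessarily consecutive, or $l$ features computed by an arbitrary encoder. We determine by what factor features can reduce the optimal mean-squared error. We assume signal-agnostic scheduling, predictors that are affine in the packet, and positive transition probabilities between delay states. For bounded delays under which a packet can be in use at more than $l$ different ages, the worst-case factor is $\exp(\Phi+O(\log l))$, where $\Phi$ is explicit. The remainder depends on the delay probabilities, but not on the size of the delays or the dimension of the source. For long delays, $\Phi$ amounts to between 15.3 and 19.9 dB per feature. The same exponent holds for raw packets of every fixed length $L\ge l$. For scalar sources, we also prove an upper bound for all finite-mean delays whose median forward delay exceeds $l$, and show that a constant delay attains its exponent. The main tool is a Turán-type extrapolation inequality with the sharp exponential rate.

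## I. Introduction

Goal-oriented communication aims to deliver only the data that a task needs. One approach leaves the data unchanged and chooses which samples to send and when [1]–[3]. Another places a trained encoder at the transmitter and sends features [4], [5]. The first needs only a buffer and a scheduler. The second needs computation at the sensor, but can use each packet better.

Arı, Shisher, Sun, and Uysal [1] optimized the first approach over networks with Markovian two-way delay. Their packets contain $l$ consecutive samples, and their scheduler chooses the freshness, length, and submission time of each packet. The resulting policy is optimal for this packet format. This leaves open how much is lost by the format itself.

We answer this question, in the worst case over sources, for *remote forecasting*, where the target is the current value of the source. It is not evident that the loss is bounded at all. An encoder can average out noise and condense a long history, whereas a raw packet shows only $l$ values, all older than the target. For consecutive samples the loss does grow without bound with the delay, already for $l=2$ (Proposition 1). This changes once the samples may be spaced apart.

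Throughout, the loss is quadratic, scheduling is signal-agnostic, and the predictor is affine in the last packet. The technical contributions are as follows.

- For bounded Markovian delays with positive transition probabilities and more than $l$ possible ages, we find the worst-case gain of encoding up to a factor polynomial in $l$ and in the inverse delay probabilities (Theorem 1). The upper bound holds for stationary sources of every dimension and uses one fixed pattern of $l$ buffer entries. The lower bound uses a scalar Gaussian source and a linear encoder, and holds against raw packets of any fixed length.
- For scalar sources, we remove the bound on the delays (Theorem 2). If the median forward delay exceeds $l$, every encoding policy can be replaced by a raw policy with the same submission times, at a bounded cost. For i.i.d. delays whose median is also at least $l^{3/2}$, the factor is $l^{O(1)}(49+20\sqrt6)^l$, and this base is optimal.
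- We show that a sum of $n$ complex sinusoids extrapolates no faster than a polynomial of degree below $n$, up to a power of $n$, over horizons of one to two window lengths (Lemma 1). This is why the upper and lower bounds meet.

### A. Related Work

Age of Information (AoI) was introduced in [6], and the benefit of waiting between updates was studied in [7]. The selection-from-buffer model and non-monotonic inference errors were developed in [2]. Packet length was added in [3], and Markovian two-way delay in [1]. These works take the error function of a raw packet as given. Task-oriented encoders are designed in [4], [5], and linear predictive features of Gaussian processes are studied in [8].

Comparing point samples with general linear measurements is a classical problem in approximation theory. Volume sampling selects $l$ columns of a matrix whose squared error is within a factor $l+1$ of the best rank-$l$ approximation [9], [10]. Related results for function recovery appear in [11], [12]. In these results, the samples lie *inside* the set on which the error is measured. A real-time transmitter cannot sample there, and we show that this turns the polynomial factor into an exponential one.

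Extrapolation bounds for exponential sums go back to Turán [13]; see also [14]–[16]. We are not aware of an earlier bound with the exponent of Lemma 1. Its proof builds on three known ideas: products of rotated annihilating polynomials [17], the extremal problem for polynomials with a prescribed multiple zero [18], and the discretization of logarithmic potentials [19].

## II. System Model

Time is slotted. The source $V_t\in\mathbb R^d$, $t\in\mathbb Z$, is zero-mean, wide-sense stationary, and independent of the network. The receiver estimates $V_t$ in slot $t$.

### A. Communication Network Model

We use the stop-and-wait model of [1]. Packet $i$ is submitted at $S_i$ and delivered at $D_i=S_i+T_i$. Its acknowledgment returns at $D_i+F_i$. After a waiting time $\tau_{i+1}\ge0$, the next packet is submitted at $S_{i+1}=D_i+F_i+\tau_{i+1}$. We set $S_1=0$.

The delay state $C_i$ is a stationary finite-state Markov chain with transition probabilities $p_{cc'}>0$ and stationary law $\mu$. Given the chain, the pairs $(T_i,F_i)$ are independent, with laws determined by $C_i$. The delays $T_i\ge1$ and $F_i\ge0$ are integers with finite means. Their laws may depend on the fixed packet length $l$. We measure delay memory by

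$$\theta=\min_{c,c'}\min\{p_{cc'}/\mu_{c'},\ \mu_{c'}/p_{cc'}\}\in(0,1].$$

For i.i.d. delays, $\theta=1$.

Packet $i$ is in use during $D_i\le t<D_{i+1}$. We call $\delta=t-S_i$ its *age*. Thus it is used at the ages

$$T_i\le\delta<H_i,\qquad H_i=T_i+F_i+\tau_{i+1}+T_{i+1}.$$

### B. Inference Error as a Function of Age and Packet Content

We compare two packet formats.

- An **encoded packet** of length $l$ holds $l$ square-integrable real functions of finitely many samples $V_s$, $s\le S_i$. The functions may be nonlinear.
- A **raw packet** of length $L$ holds the scalar entries $V_{S_i-k,j}$, $(k,j)\in\mathcal P$. The *pattern* $\mathcal P$ has at most $L$ elements, each with a lag $k\ge0$ and a coordinate $j$.

The predictor is the best affine function of the last packet, with coefficients that may depend on the time and on the encoder or pattern. This covers neural encoders with a linear output layer at the receiver. For Gaussian sources with raw or linearly encoded packets, it is the optimal predictor. Some restriction is necessary, since an unrestricted encoder and predictor could pass the whole buffer through one real number.

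For a subspace $\mathcal E$ of square-integrable random variables, define

$$e_{\mathcal E}(t)=\sum_{j=1}^d\operatorname{dist}^2(V_{t,j},\mathcal E).$$

While packet $i$ is in use, the error is $e_{\mathcal E_i}(t)$, where $\mathcal E_i$ is the span of its centered entries. Before $D_1$, the error is $\mathbb E\|V_0\|^2$. We write $e_{\mathcal P}(t)$ when $\mathcal E$ is spanned by $V_{-k,j}$, $(k,j)\in\mathcal P$.

### C. Structure of the Scheduling Policy

Let $\mathcal H_i$ be generated by the scheduler's private randomness and by $(C_j,T_j,F_j)$, $j<i$. A policy chooses $S_i$, and the encoder or pattern of packet $i$, as functions of $\mathcal H_i$. Its waiting times are bounded by a constant, which may depend on the policy. Its performance is

$$\limsup_{Z\to\infty}\frac1Z\,\mathbb E\sum_{t=0}^{Z-1}(\text{error in slot }t).$$

Let $\varepsilon_l^{\rm enc}$ and $\varepsilon_L^{\rm raw}$ be the infima of this quantity for the two formats. Both formats use the same network. In particular, raw packets suffer no extra delay when $L>l$.

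## III. Encoding versus Selection: Bounded Delay

### A. Problem Formulation

The *worst-case gain of encoding* is

$$G_{l,L}=\inf\{G:\ \varepsilon_L^{\rm raw}\le G\,\varepsilon_l^{\rm enc}\ \text{ for every source of every dimension}\}.\tag{1}$$

Suppose that the delays are bounded. Let $\delta_{\min}$ be the smallest possible value of $T_1$, and let $\delta_{\max}+1$ be the largest possible value of $T_1+F_1+T_2$. Without waiting, all ages lie in $[\delta_{\min},\delta_{\max}]$. Put

$$R=\delta_{\max}-\delta_{\min}+1,\qquad x=1+\frac{2\delta_{\max}}R,$$

$$\alpha=\min\{\Pr(T_1=\delta_{\min}),\ \Pr(T_1+F_1+T_2=\delta_{\max}+1)\}.$$

Since $\delta_{\min}\ge1$ and $\delta_{\max}+1\ge2\delta_{\min}$, we have $R\le\delta_{\max}<2R$. Hence $3\le x<5$.

### B. The Exponent of (1)

For $0\le n\le R$, define

$$\Phi_n(R,x)=2\int_0^n\operatorname{arcosh}\frac{x}{\sqrt{1-s^2/R^2}}\,ds.\tag{2}$$

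Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 1.** *In the model of Section II, suppose that the delays are bounded and $R\ge l+1$. Then, for every $L\ge l$,*

$$\bigl|\log G_{l,L}-\Phi_l(R,x)\bigr|\le c_0\log\frac{2l}{\theta\alpha}.\tag{3}$$

*For each source, the upper bound is achieved by a zero-wait policy with one fixed pattern of at most $l$ entries from the $R$ newest samples. The lower bound is achieved by a scalar Gaussian source, which may depend on $L$, and one fixed linear encoder.*

The proof rests on the following inequality. An *$n$-term exponential sum* is a function $f(t)=\sum_{j=1}^n b_jz_j^t$ with $b_j\in\mathbb C$ and $|z_j|=1$.

**Lemma 1.** *Let $1\le n\le R\le h\le2R$ be integers. Every $n$-term exponential sum satisfies*

$$\sum_{t=1}^{h}|f(t)|^2\le c_0\,n^8\,e^{\Phi_n(R,\,1+2h/R)}\sum_{k=0}^{R-1}|f(-k)|^2.\tag{4}$$

*Proof Sketch of Theorem 1.* The proof has three steps.

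**Step 1:** A good encoder shows that $R$ consecutive samples are close to an $l$-dimensional subspace. By stationarity, the same holds for the $R$ newest samples in the buffer. Volume sampling then finds $l$ entries that reconstruct these *past* samples well.

**Step 2:** For any pattern, $e_{\mathcal P}(t)$ is a positive mixture of squared moduli of $(l+1)$-term exponential sums. Lemma 1 therefore bounds the error on the future by the error on the past.

**Step 3:** For the converse, we build a source whose impulse response is a damped discrete Chebyshev polynomial. It is nearly $l$-dimensional on every window of length $R$, but has a large prediction error. A narrow spectral gap makes it predictable for an encoder while barely changing the law of any $L+1$ samples.

The details are in Appendices A–D. ∎

Appendix A shows that

$$2l\operatorname{arcosh}x\le\Phi_l(R,x)\le2l\operatorname{arcosh}x+2l^3/R^2.\tag{5}$$

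Thus, when $R\ge l^{3/2}$, each feature multiplies the worst-case gain by $(x+\sqrt{x^2-1})^2$, up to the polynomial factor in (3). This base depends only on the ratio $\delta_{\max}/R$. Delay memory affects only the remainder.

The pattern can be computed in polynomial time from the covariance of $R$ consecutive samples [10]. It is fixed in advance, so packets need not describe it. The index policy of [1, Theorem 1] can then be applied to the function $e_{\mathcal P}(\delta)$.

The lower bound is a worst-case statement. Its encoder reads a long buffer, and typical sources may show a much smaller gain.

## IV. Encoding versus Selection: Unbounded Delay

Theorem 1 deteriorates when the extreme delays are rare, and it does not cover heavy tails. In those cases one packet must serve many time scales, and waiting can matter greatly. For scalar sources, a single bound covers these networks.

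**Theorem 2.** *In the model of Section II, let $d=1$. Suppose that $T_1$ has an integer median $m\ge l+1$. For every policy with encoded packets of length $l$, there is a policy with raw packets of length $l$ and the same submission times whose average error is larger by at most the factor*

$$\theta^{-5}(2l)^{c_0}\,e^{\Phi_l(m,5)}\ \le\ \theta^{-5}(2l)^{c_0}\,e^{2l^3/m^2}\,(49+20\sqrt6)^l.\tag{6}$$

*Conversely, for $T_i\equiv m$ and $F_i\equiv0$, some scalar Gaussian source requires a factor of at least $(2l)^{-c_0}e^{\Phi_l(m,5)}$.*

*Proof Sketch.* Beyond the median, the probability that a packet is in use at age $\delta$ is comparable to the probability that $H_i>\delta$. Hence the encoder must perform well on a mixture of nested windows that all start at age $m$. The covariance of a scalar source is invariant under time reversal, so these windows can be reflected into the buffer together. One application of volume sampling serves all of them, and Lemma 1 is applied at each scale. The details are in Appendix E. ∎

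Among i.i.d. delays with a given median, a constant delay is therefore the most favorable to encoding, up to a power of $l$. The patterns in Theorem 2 may depend on the delay history, and their lags are not bounded in advance.

The upper bounds also apply to a general zero-mean target $Y_t$, provided that the transmitter buffers its local estimates. Let $(Y_t,V_t)$ be jointly stationary and square-integrable, and put $\hat Y_t=\mathbb E[Y_t\mid V_s,\,s\le t]$. The error of any predictor equals $\mathbb E\|Y_t-\hat Y_t\|^2$ plus its error in forecasting $\hat Y_t$. The proofs use only the dimension of the encoded packet. They therefore compare any encoder of $V$ with raw entries of $\hat Y$, where $Y$ must be scalar in Theorem 2.

## V. Examples

### A. Values of the Exponent

The table evaluates (2) as $l\to\infty$. All rows except the third assume $R/l\to\infty$.

| Network | $x$ | $e^{\Phi_l/l}$ | Gain per feature |
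|---|---|---|---|
| Constant delay, immediate feedback | $5$ | $49+20\sqrt6$ | 19.9 dB |
| Equal constant delays in both directions | $4$ | $31+8\sqrt{15}$ | 17.9 dB |
| Two-state model of [1]: $T_i\in\{l,5l\}$, $F_i\in\{1,3\}$ | $29/9$ | $\approx39.7$ | 16.0 dB |
| $\delta_{\min}/\delta_{\max}\to0$ | $3$ | $17+12\sqrt2$ | 15.3 dB |

### B. Consecutive Samples

A bound that is independent of the size of the delay requires non-consecutive patterns.

**Proposition 1.** *Let $m\ge2$ be even, and suppose that $T_i\ge m$ almost surely. There is a scalar Gaussian source for which two raw samples per packet achieve average error at most $2$, while every policy that sends $L$ consecutive samples, from any buffer positions, has average error at least $m^2/(4\pi^2(1+L^3))$.*

*Proof.* Let $\omega=\pi/m$ and
$$V_t=\omega^{-1}(\xi_1\cos\omega t+\xi_2\sin\omega t)+W_t,$$
where $\xi_1,\xi_2$ and the $W_t$ are independent standard Gaussians. The predictor $V_0\cos\omega t-V_{-m/2}\sin\omega t$ has error $2$ for all $t\ge1$.

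Now take $L$ consecutive samples. By stationarity, let the newest be $V_0$. Even if $\xi_1$ is revealed, the conditional variance of $\xi_2$ is at least $1/(1+L^3)$, because $|\sin\omega k|\le\omega|k|$. So the error at time $t\ge1$ is at least $\sin^2(\omega t)/(\omega^2(1+L^3))$.

The sum of $\sin^2\omega t$ over any $m$ consecutive slots is $m/2$. Each packet is used for at least $m$ slots, so complete blocks of length $m$ cover at least half of its period of use. The bound follows. ∎

## VI. Conclusion

We determined the worst-case exponent of the gain of encoded packets over raw packets for linear remote forecasting, under bounded Markovian delay with more than $l$ possible ages. For scalar sources, we also found the largest exponent over delay laws with a given median above $l$. Well-spaced raw samples lose a factor that does not grow with the scale of the delays, but this factor can be exponential in $l$, and no fixed increase in the raw packet length reduces the exponent. Time-variable packet lengths and receivers that retain all past packets are not covered.

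## Appendix A: Preliminary Estimates

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**(i) The exponent.** Differentiation in $\log\lambda$ gives

$$\operatorname{arcosh}(\lambda y)\le\operatorname{arcosh}y+2\log\lambda\qquad(y\ge3/2,\ \lambda\ge1).\tag{7}$$

By convexity,
$$\int_0^l-\log(1-s^2/R^2)\,ds\le\frac{l^3}{R^2}\int_0^1-\log(1-u^2)\,du\le\frac{l^3}{R^2}.$$
Together with (7), this proves (5).

For $1\le n\le R$ and $3\le x\le5$, the bounds $\operatorname{arcosh}y\le\log2y$ and $1-s^2/R^2\ge1-s/n$ give

$$e^{\Phi_n(R,x)-\Phi_{n-1}(R,x)}\le100\,e\,n.\tag{8}$$

**(ii) Long-run averages.** Let $J_i=D_{i+1}-D_i$, and let $K_i$ be the total error while packet $i$ is in use. Put
$$w_i(\delta)=\Pr(T_i\le\delta<H_i\mid\mathcal H_i).$$
Then
$$\mathbb E[J_i\mid\mathcal H_i]=\sum_\delta w_i(\delta),\qquad \mathbb E[K_i\mid\mathcal H_i]=\sum_\delta w_i(\delta)\,e_{\mathcal E_i}(S_i+\delta).$$

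The periods of use of the packets with $S_i<Z$ cover $[D_1,Z)$. They overshoot $Z$ by at most the waiting bound plus $2\max_{i\le Z+1}(T_i+F_i)$. This has mean $o(Z)$, because the delays are identically distributed and integrable. Since the error per slot is at most $\mathbb E\|V_0\|^2$, the expected total error before $Z$ is

$$\mathbb E\sum_i\mathbf 1\{S_i<Z\}\,\mathbb E[K_i\mid\mathcal H_i]+o(Z).\tag{9}$$

The same expression with $J_i$ in place of $K_i$ equals $Z$. Hence, if $\mathbb E[K_i\mid\mathcal H_i]\ge\beta\,\mathbb E[J_i\mid\mathcal H_i]$ for all $i$, the average error is at least $\beta$. The same holds with both inequalities reversed.

**(iii) Ages at which a packet is used.** For every policy,

$$w_i(\delta)\ge\tfrac12\theta^3\Pr(T_1\le\delta)\,\Pr(H_i>\delta\mid\mathcal H_i).\tag{10}$$

Indeed, the event $\{T_i\le\delta<T_{i+1}\}$ shows that
$$w_i(\delta)\ge\theta^2\Pr(T_1\le\delta)\Pr(T_1>\delta).$$
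Also, $\Pr(H_i>\delta\mid\mathcal H_i)\le w_i(\delta)+\theta^{-1}\Pr(T_1>\delta)$. Multiplying the latter inequality by $\theta^3\Pr(T_1\le\delta)$ gives (10).

For bounded delays, $\Pr(H_i>\delta_{\max}\mid\mathcal H_i)\ge\theta\alpha$. Therefore

$$w_i(\delta)\ge\kappa:=\theta^4\alpha^2/2\qquad(\delta_{\min}\le\delta\le\delta_{\max}).\tag{11}$$

## Appendix B: Proof of Lemma 1

We first prove a pointwise bound. Let $N\ge n$ be an integer and let $y>1$. For integers $1\le t\le1+N(y-1)/2$, we claim that

$$|f(t)|^2\le e^2(2N+1)^2\Bigl(\frac{Ny}n\Bigr)^2e^{\Phi_n(N,y)}\sum_{k=0}^{N-1}|f(-k)|^2.\tag{12}$$

**Step 1: A potential with a mass of size $n$ at one point.** For $|z|<1$, let $v(z)=(1+z)/(1-z)$, which has positive real part. Using principal branches, define

$$\Psi(z)=-\int_0^n\operatorname{arsinh}\frac{s\,v(z)}{\sqrt{N^2-s^2}}\,ds,\qquad \eta(z)=\sqrt{N^2-n^2+n^2v(z)^2}.$$

If $\operatorname{Re}w>0$, then $0\le\operatorname{Re}\operatorname{arsinh}w\le\operatorname{arsinh}|w|$. The second inequality follows from $|\sinh(a+ib)|^2=\sinh^2a+\sin^2b$. Since $|v(z)|\le v(|z|)$,

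$$\Psi(|z|)\le\operatorname{Re}\Psi(z)\le0.\tag{13}$$

Next,

$$\frac{\partial}{\partial v}\int_0^n\operatorname{arsinh}\frac{sv}{\sqrt{N^2-s^2}}\,ds=\int_0^n\frac{s\,ds}{\sqrt{N^2+s^2(v^2-1)}}=\frac{\eta-N}{v^2-1}.\tag{14}$$

As $zv'(z)=(v^2-1)/2$, we obtain $z\Psi'(z)=(N-\eta(z))/2$.

The quantity $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$ does not decrease when a nonnegative real number is added to $w$. Hence $\eta-nv$ has nonnegative real part. Its value at $0$ is $N-n$. By the Herglotz representation, there is a positive measure $\nu$ of mass $N-n$ on the unit circle with
$$\eta(z)-nv(z)=\int v(\zeta z)\,d\nu(\zeta).$$
Integrating the formula for $z\Psi'$ gives

$$\Psi(z)=\Psi(0)+n\log(1-z)+\int\log(1-\zeta z)\,d\nu(\zeta).$$

**Step 2: An annihilating polynomial.** Average the rotations of this potential:

$$U(z):=\frac1n\sum_{j=1}^n\operatorname{Re}\Psi(z_jz)=\Psi(0)+\sum_{j=1}^n\log|1-z_jz|+\int\log|1-\zeta z|\,d\bar\nu(\zeta).$$

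Here $\bar\nu$ is a positive measure of mass $N-n$. By (13), $\Psi(|z|)\le U(z)\le0$.

Round the distribution function of $\bar\nu$ on $(0,2\pi]$ to the nearest integer. The result is the distribution function of $N-n$ unit masses, at points $\zeta_1,\dots,\zeta_{N-n}$, and it differs from the original by at most $1/2$. Define

$$P(z)=e^{\Psi(0)}\prod_{j=1}^n(1-z_jz)\prod_{k=1}^{N-n}(1-\zeta_kz)=\sum_{k=0}^NP_kz^k.$$

The function $\varphi\mapsto\log|1-ze^{i\varphi}|$ has total variation $2\log v(|z|)$. Integration by parts therefore gives $\bigl|\log|P(z)|-U(z)\bigr|\le\log v(|z|)$. Thus

$$e^{\Psi(|z|)}/v(|z|)\le|P(z)|\le v(|z|).\tag{15}$$

Apply the upper bound at radius $N/(N+1)$, and then the maximum principle to $P(z)/z^N$ outside that circle. This yields

$$\max_{|z|=1}|P(z)|\le e(2N+1).\tag{16}$$

**Step 3: Extrapolation.** Since $P(1/z_j)=0$ for all $j$, we have $\sum_kP_kf(t-k)=0$ for all $t$. Put

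$$\hat f_+(z)=\sum_{t\ge1}f(t)z^{t-1},\qquad \hat f_-(z)=\sum_{t=1-N}^0f(t)z^{t-1}.$$

Then $P\hat f_+$ is the part of $-P\hat f_-$ consisting of nonnegative powers of $z$. By Parseval's identity and (16), its normalized $L^2$ norm on any circle of radius $r<1$ is at most $e(2N+1)\bigl(\sum_{k=0}^{N-1}|f(-k)|^2\bigr)^{1/2}$. Divide by $P$, use (15), and extract one coefficient:

$$|f(t)|\le e(2N+1)\,v(r)\,r^{-N(y-1)/2}e^{-\Psi(r)}\Bigl(\sum_{k=0}^{N-1}|f(-k)|^2\Bigr)^{1/2}.$$

In terms of $v=v(r)$, the logarithm of $r^{-N(y-1)/2}e^{-\Psi(r)}$ is

$$I(n,v)=\frac{N(y-1)}2\log\frac{v+1}{v-1}+\int_0^n\operatorname{arsinh}\frac{sv}{\sqrt{N^2-s^2}}\,ds.$$

Choose $v=v_n:=\sqrt{N^2y^2-N^2+n^2}/n$. Then $1<v_n\le Ny/n$ and $\eta=Ny$. By (14), $\partial_vI(n,v_n)=0$. Treating $n$ as a real variable in $(0,N)$, we obtain

$$\frac d{dn}I(n,v_n)=\operatorname{arsinh}\frac{nv_n}{\sqrt{N^2-n^2}}=\operatorname{arcosh}\frac{y}{\sqrt{1-n^2/N^2}}.$$

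Moreover, $I(n,v_n)\to0$ as $n\to0$. Hence $I(n,v_n)=\Phi_n(N,y)/2$, and this extends to $n=N$ by continuity. This proves (12).

**Step 4: Removing $R$ from the prefactor.** Let
$$x=1+2h/R,\qquad g=\max\{1,\lfloor R/(2n^2)\rfloor\},\qquad N=\lfloor R/g\rfloor,\qquad y=1+\frac{2h}{gN}.$$
Then $n\le N\le4n^2$ and $x\le y\le x(1+1/N)$.

If $g=1$, then $(N,y)=(R,x)$. Otherwise $N\ge2n^2$, and (7) gives
$$\Phi_n(N,y)\le2n\operatorname{arcosh}x+4n\Bigl(\frac1N+\frac{n^2}{N^2}\Bigr)\le\Phi_n(R,x)+3.$$

For $1\le t\le h$, put $t'=\lceil t/g\rceil$, so that $t'-1\le h/g=N(y-1)/2$. Apply (12) at $t'$ to the exponential sum $k\mapsto f(t+(k-t')g)$. Its $N$ data points lie in $\{1-R,\dots,0\}$ and are congruent to $t$ modulo $g$. Each residue class contains at most $2N+3$ values of $t$. Summing over $t$ proves (4), since $N^5/n^2\lesssim n^8$. ∎

## Appendix C: Two Lemmas on Patterns

The first lemma is the volume sampling bound of [9]. We include the proof because we need countable families.

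**Lemma 2.** *Let $(y_k)$ be vectors in a Hilbert space with $\sum_k\|y_k\|^2<\infty$. The quantity*
$$\Lambda=\inf_{\dim\mathcal E\le l}\sum_k\operatorname{dist}^2(y_k,\mathcal E)$$
*depends only on their Gram matrix. Some subspace $\mathcal E$ spanned by at most $l$ of the vectors satisfies $\sum_k\operatorname{dist}^2(y_k,\mathcal E)\le(l+1)\Lambda$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram operator. By the Eckart–Young theorem, $\Lambda=\sum_{j>l}\lambda_j$. Let $s_n$ be the $n$-th elementary symmetric function of the eigenvalues. It equals the sum of the $n\times n$ principal minors.

If $s_l=0$, the vectors span fewer than $l$ dimensions and the claim is immediate. Otherwise, draw an $l$-subset with probability proportional to its Gram determinant. Adding a vector multiplies this determinant by the vector's squared distance from the span. The expected total squared distance is therefore $(l+1)s_{l+1}/s_l$. Finally, $s_{l+1}\le s_l\sum_{j>l}\lambda_j$, because the largest of any $l+1$ indices exceeds $l$. ∎

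**Lemma 3.** *Let $l+1\le R\le h\le2R$. For every source and every pattern with at most $l$ entries,*

$$\sum_{t=1}^he_{\mathcal P}(t)\lesssim l^9\,e^{\Phi_l(R,\,1+2h/R)}\sum_{k=0}^{R-1}e_{\mathcal P}(-k).$$

*Proof.* Write the matrix spectral measure of $V$ as $\psi(\omega)\psi(\omega)^*\,d\sigma(\omega)$, where $\sigma$ is its trace. Associate with $V_{t,j}$ the function $(\omega,k)\mapsto e^{i\omega t}\psi_{jk}(\omega)$ on $\Omega=[-\pi,\pi]\times\{1,\dots,d\}$. With $\sigma$ times counting measure on $\Omega$, this map preserves inner products.

Discard redundant entries of the pattern, and let $u_1,\dots,u_n$, $n\le l$, be the functions associated with the rest. Their Gram determinant $\Gamma$ is positive. Let $u_{n+1}$ be associated with $V_{t,j}$. The ratio of Gram determinants and Andréief's identity give

$$\operatorname{dist}^2\bigl(V_{t,j},\operatorname{span}\mathcal P\bigr)=\frac1{(n+1)!\,\Gamma}\int_{\Omega^{n+1}}\bigl|\det[u_a(\omega_b,k_b)]_{a,b=1}^{n+1}\bigr|^2.$$

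Only the last row depends on $t$. Expansion along that row shows that the determinant is an $(n+1)$-term exponential sum in $t$. Apply Lemma 1 with $l+1$ terms inside the integral, sum over $j$, and use (8). ∎

## Appendix D: Proof of Theorem 1

We write $\Phi_n=\Phi_n(R,x)$, and take $\kappa$ from (11).

**Step 1: Upper bound.** For an interval $\mathcal I$ of $R$ slots, let
$$\Lambda=\inf_{\dim\mathcal E\le l}\sum_{t\in\mathcal I}e_{\mathcal E}(t).$$
By stationarity and Lemma 2, $\Lambda$ does not depend on the position of $\mathcal I$.

Consider any encoding policy. By (11), $\mathbb E[K_i\mid\mathcal H_i]\ge\kappa\Lambda$. The period of use of packet $i$ contains $\lfloor J_i/R\rfloor$ disjoint intervals of length $R$, so also $K_i\ge(J_i/R-1)\Lambda$. Hence
$$\frac\Lambda R\,\mathbb E[J_i\mid\mathcal H_i]\le\Bigl(1+\frac1\kappa\Bigr)\mathbb E[K_i\mid\mathcal H_i].$$
By Appendix A(ii), $\varepsilon_l^{\rm enc}\ge\kappa\Lambda/(2R)$.

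Apply Lemma 2 to the entries of $V_0,\dots,V_{1-R}$. It gives a pattern with $\sum_{k=0}^{R-1}e_{\mathcal P}(-k)\le(l+1)\Lambda$. Use this pattern without waiting. Lemma 3 with $h=\delta_{\max}$ gives $K_i\lesssim l^{10}e^{\Phi_l}\Lambda$, and (11) gives $\mathbb E[J_i\mid\mathcal H_i]\ge\kappa R$. Therefore

$$G_{l,L}\lesssim\kappa^{-2}l^{10}e^{\Phi_l}.\tag{17}$$

**Step 2: Growth of the discrete Chebyshev polynomial.** Let $q$ be the orthonormal polynomial of degree $l-1$, with positive leading coefficient, for the uniform probability measure on $\{1-R,\dots,0\}$. We claim that

$$q(t)^2\gtrsim e^{\Phi_{l-1}}\qquad\text{for }t\ge\delta_{\max}-R/(4l).\tag{18}$$

For $l=1$, we have $q=1$. Let $l\ge2$, and put $\xi=t+(R-1)/2$. In the range of (18),
$$\frac{2\xi}R\ge x-\frac1R-\frac1{2l}\ge x\Bigl(1-\frac1{2l}\Bigr),$$
and in particular $\xi\ge R$.

The three-term recurrence for these polynomials [20] gives $q(t)=\prod_{k=1}^{l-1}\rho_k/a_k$, where

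$$a_k^2=\frac{k^2(R^2-k^2)}{4(4k^2-1)},\qquad \rho_1=\xi,\qquad \rho_{k+1}=\xi-\frac{a_k^2}{\rho_k}.$$

The $a_k$ decrease, and $a_k^2\le\xi^2/12$. By induction, $\rho_k\ge\xi/2$. The numbers $\rho_k^*=\bigl(\xi+\sqrt{\xi^2-4a_k^2}\bigr)/2$ increase within $[\xi/2,\xi]$ and satisfy $\rho_k^*=\xi-a_k^2/\rho_k^*$. Subtracting the two recurrences gives

$$(\rho_{k+1}^*-\rho_{k+1})^+\le\tfrac13(\rho_k^*-\rho_k)^++(\rho_{k+1}^*-\rho_k^*).$$

Since $\rho_1\ge\rho_1^*$, it follows that $\sum_k(\rho_k^*-\rho_k)^+\le3\xi/4$. Hence $\sum_k\log(\rho_k^*/\rho_k)\le3/2$, and

$$\log q(t)\ge\sum_{k=1}^{l-1}\operatorname{arcosh}\frac\xi{2a_k}-\frac32.$$

Furthermore,
$$\frac\xi{2a_k}\ge\frac{x}{\sqrt{1-k^2/R^2}}\Bigl(1-\frac1{2l}\Bigr)\sqrt{1-\frac1{4k^2}}\ge\frac32.$$
By (7), removing the last two factors changes the sum by at most an absolute constant. The remaining sum is at least $\Phi_{l-1}/2$, because the integrand in (2) is increasing. This proves (18).

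**Step 3: An auxiliary source.** Choose $\gamma\in(0,1)$ with $\gamma^{2\delta_{\max}}\ge1/2$. Let $W_t$ and $W_t'$ be independent standard Gaussian white noises, and define

$$X_t=\sum_{k\ge1}\gamma^kq(k)\,W_{t+1-k}+W_t'.$$

This process is stationary and has a bounded spectral density. It has two further properties.

*(a) It is hard to predict.* Let $n_0=\lceil R/(8l)\rceil$ and $\delta_0=\delta_{\max}-n_0+1$. Given both noises up to time $0$, the variance of $X_\delta$ is at least $\sum_{k=1}^{\delta}\gamma^{2k}q(k)^2$. The $n_0$ integers $k\in(\delta_0-n_0,\delta_0]$ lie in the range of (18). Hence, for every $\delta\ge\delta_0$, this variance is at least a number $\beta$ with

$$\beta\gtrsim(R/l)\,e^{\Phi_{l-1}}.$$

*(b) It is nearly $l$-dimensional on a window.* Let $\mathcal I=[\delta_{\min},\delta_{\max}]$. Let $\mathcal Q\subset\mathbb R^{\mathcal I}$ be the $l$-dimensional space of sequences $\gamma^tQ(t)$, where $Q$ is a polynomial of degree below $l$.

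The coefficient of $W_s$ in $(X_t)_{t\in\mathcal I}$ is the vector $\gamma^kq(k)\mathbf 1\{k\ge1\}$, where $k=t+1-s$ runs through $R$ consecutive integers. It lies in $\mathcal Q$ if these integers are all positive or all nonpositive. For each of the other $R-1$ values of $s$, its squared distance from $\mathcal Q$ is at most
$$\sum_{k=1-R}^0\gamma^{2k}q(k)^2\le2R.$$
The noise $W'$ contributes at most $R$ in total. Therefore

$$\mathbb E\operatorname{dist}^2\bigl((X_t)_{t\in\mathcal I},\mathcal Q\bigr)\le3R^2.\tag{19}$$

**Step 4: A spectral gap.** Split $X=V+V'$ into independent stationary Gaussian processes, where $V'$ contains the frequencies in a small neighborhood of $\pm\pi$. Choose the neighborhood so that $\operatorname{Var}V_0'\le1/(2L+2)$. We take $V$ as the source.

*Raw packets.* At any $L+1$ or fewer distinct times, the covariance matrix of $X$ is at least the identity, and that of $V'$ is at most half the identity. The covariance matrix of $V$ is therefore at least half that of $X$. By property (a), every raw packet has error at least $\beta/2$ at all ages $\delta\ge\delta_0$.

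Under any policy, a packet is used for at most $2R$ slots at ages below $\delta_0$. By (11), the conditional mean number of slots at ages $\delta\ge\delta_0$ is at least $\kappa n_0$. These slots thus account for at least a fraction $\kappa n_0/(2R+\kappa n_0)\ge\kappa/(24l)$ of $\mathbb E[J_i\mid\mathcal H_i]$. By Appendix A(ii),

$$\varepsilon_L^{\rm raw}\gtrsim\kappa R\,l^{-2}e^{\Phi_{l-1}}.$$

*Encoded packets.* The covariance of $V$ is dominated by that of $X$, so (19) also holds for $V$. The spectral density of $V$ vanishes on an interval. By the Szegő–Kolmogorov theorem [21], every $V_t$ therefore lies in the closed linear span of $\{V_s:s\le0\}$.

Consider the $l$ coordinates of the projection of $(V_t)_{t\in\mathcal I}$ onto $\mathcal Q$. Each can be approximated arbitrarily well in mean square by a linear function of finitely many past samples. Use these approximations as features, with enough accuracy that the total error on $\mathcal I$ is at most $4R^2$. Without waiting, $K_i\le4R^2$ and $\mathbb E[J_i\mid\mathcal H_i]\ge\kappa R$. Hence $\varepsilon_l^{\rm enc}\le4R/\kappa$.

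Combining the two estimates and using (8), we obtain

$$G_{l,L}\gtrsim\kappa^2l^{-3}e^{\Phi_l}.\tag{20}$$

Inequalities (17) and (20) prove (3). ∎

## Appendix E: Proof of Theorem 2

Fix an encoding policy and a packet $i$. In the next three paragraphs, probabilities and expectations involving the delays are conditional on $\mathcal H_i$, and time is shifted so that $S_i=0$. Since $m$ is a median,

$$\Pr(H_i\ge2m)\ge\Pr(T_i\ge m,\ T_{i+1}\ge m)\ge\theta^2/4.\tag{21}$$

**Choice of the pattern.** For $k\ge0$, let $u(k)=\Pr(H_i\ge2m,\ H_i>m+k)$. This sequence is summable because $\mathbb EH_i<\infty$. By (10), $u(k)\le4\theta^{-3}w_i(m+k)$. Hence

$$\sum_{k\ge0}u(k)\,e_{\mathcal E_i}(m+k)\le4\theta^{-3}\,\mathbb EK_i.$$

Because the source is scalar, the families $\bigl(\sqrt{u(k)}\,V_{m+k}\bigr)_k$ and $\bigl(\sqrt{u(k)}\,V_{-k}\bigr)_k$ have the same Gram matrix. Lemma 2 therefore gives a pattern of at most $l$ past samples with

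$$\sum_{k\ge0}u(k)\,e_{\mathcal P}(-k)\le4(l+1)\theta^{-3}\,\mathbb EK_i.\tag{22}$$

There are countably many patterns. Choosing the first that satisfies (22) makes the choice $\mathcal H_i$-measurable.

**Extrapolation at every scale.** Let $E(h)=\sum_{t=1}^he_{\mathcal P}(t)$. For $h\ge2m$, apply Lemma 3 with window length $R=h-m\ge m$ and horizon $2R\ge h$. Since $\Phi_l(R,5)$ is nonincreasing in $R$,

$$E(h)\lesssim l^9e^{\Phi_l(m,5)}\sum_{k=0}^{h-m-1}e_{\mathcal P}(-k).$$

Set $h=H_i$, take expectations on $\{H_i\ge2m\}$, and use (22):

$$\mathbb E\bigl[E(H_i)\mathbf 1\{H_i\ge2m\}\bigr]\lesssim\theta^{-3}l^{10}e^{\Phi_l(m,5)}\,\mathbb EK_i.$$

**Comparison of the policies.** The raw packet incurs total error at most $E(H_i)$. Since $E$ is nondecreasing, (21) gives

$$\mathbb E\,E(H_i)\le\mathbb E\bigl[E(H_i)\mid H_i\ge2m\bigr]\lesssim\theta^{-5}l^{10}e^{\Phi_l(m,5)}\,\mathbb EK_i.$$

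The two policies have the same submission times, so (9) gives the same inequality for their average errors. This proves the first bound in (6). The second follows from (5), because $e^{2\operatorname{arcosh}5}=49+20\sqrt6$.

**Converse.** For $T_i\equiv m$ and $F_i\equiv0$, we have $\theta=\alpha=1$, $R=m$, and $x=5-2/m$. By (7), $\Phi_l(m,5)\le\Phi_l(m,x)+2$. The scalar Gaussian source used to prove (20) therefore gives the stated lower bound. ∎
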